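# A Short Proof of the Barrier for Guarding a Subspace with Two Defenders and One Attacker

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the game in which two defenders guard a half-space of $\mathbb R^n$, $n\ge2$, against one attacker. All players have simple motion, the defenders share a speed greater than the attacker's and observe its current input, and capture means coincidence of positions. Yan, Shi and Zhong described the barrier of this game by three quadrics. We give a short, self-contained proof of their theorem. One quadratic identity and the triangle inequality show that the winner is decided by the sign of a single minimum over the target hyperplane. The minimizer can be read off from the segment joining the projected centers of two Apollonius spheres. No optimality condition, Lagrange multiplier or prior knowledge of optimal trajectories is needed. The same tools give their saddle-point equilibrium in the defenders' winning subspace.

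**Index Terms**—Subspace guarding games, barrier, winning subspaces, Apollonius sphere, parallel pursuit.

## I. Introduction

Reach-avoid differential games ask whether an attacker can enter a target before the defenders intercept it. The answer is encoded in the barrier, the surface between the initial states won by the two teams [1]. Grid-based Hamilton–Jacobi methods [2] approximate this surface only in low dimension, which makes closed forms valuable.

For simple motion, closed forms usually come from Apollonius circles and spheres. Planar barriers with two defenders were constructed in [3], [4], and one defender guarding a convex set in $\mathbb R^n$ was treated in [5]. In three dimensions, winning conditions for heterogeneous teams were obtained in [6]. Yan, Shi and Zhong [7] found the barrier for two faster defenders of equal speed guarding a half-space of any dimension. Their proof introduces an auxiliary payoff and a lemma asserting that optimal trajectories are straight. It then solves first-order conditions with a Lagrange multiplier, supported by mirror, matrix and classification lemmas.

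Another line of work reduces such games to static geometry. Petrosjan's parallel pursuit confines a slower evader to its initial Apollonius ball [8], [9]. Without the evader's current input, it can be confined to any neighborhood of that ball [10]. A discrete-time theory with positive capture radii appears in [11]. Zhao and Ji [12, Lemma 2] prove a reduction that also allows capture radii and equal speeds, using a derivative estimate on the moving boundary and a Gronwall-type argument. After any such reduction, the barrier still has to be computed.

The contributions are as follows, all under the rules and assumptions of [7], which are restated in Section II. First, the barrier theorem [7, Theorem 1] is proved by comparing the powers of a point with respect to two spheres. This replaces the auxiliary game and its optimality conditions, and it covers defenders on either side of the hyperplane at once. Second, the two-defender quadric is shown to be a multiple of a one-defender quadric plus one square, which merges the three pieces into one barrier function. Third, the optimal strategies of [7, Theorem 2] follow from the same preliminary lemmas. Both teams' guarantees are verified against arbitrary measurable play.

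The two theorems and their formulas belong to [7]. The straight run is Isaacs' idea [1], and the confinement property is due to Petrosjan. Our proof of confinement is a compact form of the classical argument that the Apollonius balls are nested. Powers and radical hyperplanes are classical as well. No cited result is used in the proofs.

Section II states the game, and Section III reduces it to the sign of one number. Section IV evaluates that number. Section V treats the game of degree, Section VI gives an example, and Section VII concludes.

## II. Problem Description

For $z\in\mathbb R^n$, $n\geq 2$, write $z=(\bar z,z_n)$ with $\bar z\in\mathbb R^{n-1}$, and call $z_n$ the height of $z$. After a rigid motion, the target hyperplane, target subspace and play subspace are
$$\mathcal T=\{z_n=0\},\qquad \Omega_{\rm tar}=\{z_n\le0\},\qquad \Omega_{\rm play}=\{z_n>0\}.$$
Scale time so that the defenders $P_{D_1},P_{D_2}$ have speed $1$, and let $\alpha$ be the speed of the attacker $P_A$. The dynamics are
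$$\dot x_A=\alpha\, a(t),\quad x_A(0)=x,\qquad \dot x_{D_i}=d_i(t),\quad x_{D_i}(0)=y_i, \tag{1}$$
where the headings $a,d_1,d_2$ are measurable and have unit length.

The game stops when $P_A$ reaches $\mathcal T$ or is captured, that is, when $x_A=x_{D_i}$ for some $i$. Capture in $\Omega_{\rm play}$ is a win for the defenders. Arrival without capture is a win for the attacker. Capture on $\mathcal T$ is a win for neither team.

### A. Information Structure, Strategy and Payoff

The defenders announce a non-anticipative strategy $\gamma$, so their headings may depend on the attacker's past and current input. The attacker then chooses its control $a$.

Fix $y_1,y_2$. The *defender winning subspace* (DWS) $\mathcal W_D$ consists of the $x\in\Omega_{\rm play}$ for which some strategy wins against every control. The *attacker winning subspace* $\mathcal W_A$ consists of those for which every strategy loses to some control. The rest of $\Omega_{\rm play}$ is the *barrier* $\mathcal B$. Remark 1 confirms that it is the surface separating the other two sets.

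In the DWS, the payoff $J(\gamma,a)$ is the attacker's height when the game stops. Endless plays may be assigned any payoff. A pair $(\gamma^*,a^*)$ is a *saddle point* if, for all $\gamma$ and $a$,
$$J(\gamma,a^*)\le J(\gamma^*,a^*)\le J(\gamma^*,a). \tag{2}$$

### B. Assumptions and Notations

**Assumption 1.** The points $x,y_1,y_2$ are distinct.

**Assumption 2.** $x\in\Omega_{\rm play}$, while $y_1,y_2\in\mathbb R^n$ are unrestricted.

**Assumption 3.** $0<\alpha<1$.

Throughout, $\{i,j\}=\{1,2\}$ and $\beta=1-\alpha^2$. Let $e_n$ be the last coordinate vector and $\phi(u,v)=(u-v)/\|u-v\|$. Put
$$\theta_i=\frac{x-\alpha^2y_i}{\beta},\qquad \delta_i=\frac{\alpha\|x-y_i\|}{\beta},\qquad c_i=(\bar\theta_i,0), \tag{3}$$
$$A_{ij}=\bar y_i-\bar y_j,\qquad m_{ij}=y_{i,n}-y_{j,n},\qquad w_{ij}=\tfrac12(\|y_i\|^2-\|y_j\|^2).$$
We abbreviate $A_{12},m_{12},w_{12}$ to $A,m,w$, and set $B=\frac12(\bar y_1+\bar y_2)$ and $C=\|A\|^2I-AA^{\mathsf T}$.

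The quadratic forms $Z^{\mathsf T}\Xi_iZ$ and $Z^{\mathsf T}\Xi_{12}Z$ of [7], written out at $Z=(x,1)$, are
$$\begin{aligned}
Q_i(x)&=\frac{\beta}{\alpha^2}x_n^2-\beta y_{i,n}^2-\|\bar x-\bar y_i\|^2,\\
Q_{12}(x)&=\zeta_1x_n^2-\bar x^{\mathsf T}\zeta_2\bar x-2\zeta_3^{\mathsf T}\bar x-\zeta_4,
\end{aligned}\tag{4}$$
where
$$\begin{aligned}
\zeta_1&=\beta\|A\|^2,\qquad \zeta_2=C-\beta\|A\|^2I,\qquad \zeta_3=\beta wA-\alpha^2CB,\\
\zeta_4&=\alpha^2\beta A^{\mathsf T}(\|y_2\|^2\bar y_1-\|y_1\|^2\bar y_2)+\alpha^4B^{\mathsf T}CB-\beta^2w^2.
\end{aligned}$$
The pieces of the barrier are selected by
$$\ell_i(x)=A_{ij}^{\mathsf T}(\bar x-\alpha^2\bar y_i)-\beta w_{ij}=\beta(A_{ij}^{\mathsf T}\bar\theta_i-w_{ij}). \tag{5}$$
Let $\mathcal A_i=\{\ell_i>0\}$ and $\mathcal A_{12}=\{\ell_1\le0,\ \ell_2\le0\}$. These three sets partition $\mathbb R^n$, because $\ell_1+\ell_2=-\alpha^2\|A\|^2$.

### C. Problems

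**Problem 1 (Game of kind).** Determine $\mathcal B$, $\mathcal W_D$ and $\mathcal W_A$.

**Problem 2 (Game of degree).** For $x\in\mathcal W_D$, find a saddle point (2).

## III. Simplification of the Game

Expanding both sides shows that, for vectors $u,v$ of any dimension,
$$\|u-\alpha^2v\|^2-\alpha^2\|u-v\|^2=\beta\,(\|u\|^2-\alpha^2\|v\|^2). \tag{6}$$
We apply this identity first to positions and then to velocities.

With $u=z-x$ and $v=z-y_i$, it gives
$$f_i(z):=\frac{\|z-x\|^2-\alpha^2\|z-y_i\|^2}{\beta}=\|z-\theta_i\|^2-\delta_i^2. \tag{7}$$
Thus $f_i(z)$ is the power of $z$ with respect to the Apollonius sphere with center $\theta_i$ and radius $\delta_i$. It is negative exactly when $P_A$, running straight, reaches $z$ sooner than $P_{D_i}$ can. Put
$$f=\max(f_1,f_2),\qquad \mu=\min_{z\in\mathcal T}f(z).$$
The function $f$ is strictly convex and coercive, and $f(x)<0$.

The defender $P_{D_i}$ uses *parallel pursuit* if it copies the attacker's velocity and adds a component along the initial line of sight:
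$$\dot x_{D_i}=\dot x_A+\rho\,\sigma,\qquad \sigma=\phi(x,y_i). \tag{8}$$
Here $\rho(t)$ is the unique positive number for which $\|\dot x_{D_i}\|=1$. It exists and depends continuously on $a(t)$ because $\alpha<1$, and $\rho\ge1-\alpha$.

**Lemma 1 (Two basic plays).** Let Assumptions 1–3 hold.

(a) If $f(p)\le0$ and $P_A$ runs straight to $p$, it cannot be captured before $p$. If $f(p)<0$, it cannot be captured at $p$ either.

(b) If $P_{D_i}$ uses parallel pursuit, the game stops in finite time, and $f_i(x_A(t))\le0$ throughout. Equality at time $t$ requires that $P_{D_i}$ captures $P_A$ at time $t$ and that $a$ is constant almost everywhere on $[0,t]$.

*Proof:* (a) By convexity, $f<0$ on the segment from $x$ to $p$, except possibly at $p$. The attacker passes each point with $f<0$ before either defender can be there.

(b) By (8), $x_A-x_{D_i}=r\sigma$, where $r(t)=\|x-y_i\|-\int_0^t\rho$. As $\rho\ge1-\alpha$, the distance $r$ reaches zero in finite time unless the game stops earlier.

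For $u=\dot x_A$ and $v=\dot x_{D_i}$, the right side of (6) vanishes, so $\|\dot x_A-\alpha^2\dot x_{D_i}\|=\alpha\rho$. Moreover, $x_A-\alpha^2x_{D_i}$ equals $\beta x_A+\alpha^2r\sigma$ and starts at $\beta\theta_i$. Hence
$$\begin{aligned}
\beta\|x_A(t)-\theta_i\|&=\Big\|\int_0^t(\dot x_A-\alpha^2\dot x_{D_i})-\alpha^2r(t)\sigma\Big\|\\
&\le\alpha\big(r(0)-r(t)\big)+\alpha^2r(t)\\
&=\beta\delta_i-\alpha(1-\alpha)r(t).
\end{aligned}$$
Therefore $f_i(x_A(t))\le0$.

Equality forces $r(t)=0$ and equality in the triangle inequality for the integral. In that case $\dot x_A-\alpha^2\dot x_{D_i}=\alpha\rho\nu$ almost everywhere, for a fixed unit vector $\nu$. By (8), $\beta\dot x_A=\alpha\rho(\nu+\alpha\sigma)$, whose direction is constant. ∎

**Lemma 2 (Sign test).** Under Assumptions 1–3, $x$ belongs to $\mathcal W_A$, $\mathcal B$ or $\mathcal W_D$ according as $\mu<0$, $\mu=0$ or $\mu>0$.

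*Proof:* If $\mu\le0$, let $P_A$ run straight to the minimizer of $f$ on $\mathcal T$. By Lemma 1(a), the defenders do not win, and if $\mu<0$ the attacker wins.

If $\mu\ge0$, let both defenders use parallel pursuit. By Lemma 1(b), the game stops, with $f(x_A)<0$ before capture and $f(x_A)\le0$ at capture. So the attacker cannot reach $\mathcal T$ uncaptured. If $\mu>0$, it cannot reach $\mathcal T$ at all, and the defenders win. ∎

For $x\in\mathcal B$, the minimizer of $f$ on $\mathcal T$ is therefore the only point of $\mathcal T$ that $P_A$ can reach against parallel pursuit. The straight run gets there and is captured on arrival. Following [7], we call it the *optimal target point* (OTP).

## IV. Barrier and Winning Subspaces

This section solves Problem 1 by evaluating $\mu$.

### A. One Defender Versus One Attacker

Identity (6), applied to the scalars $x_n$ and $y_{i,n}$, gives $\beta^2(\theta_{i,n}^2-\delta_i^2)=\alpha^2Q_i(x)$. By (7),
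$$f_i(z)=\|z-c_i\|^2+\frac{\alpha^2}{\beta^2}Q_i(x)\qquad(z\in\mathcal T). \tag{9}$$
Lemmas 1 and 2 hold, with the same proofs, for the single defender $P_{D_i}$ and $f=f_i$. So the barrier, DWS and attacker winning subspace of that game are the parts of $\Omega_{\rm play}$ where $Q_i=0$, $Q_i>0$ and $Q_i<0$, respectively.

### B. Two Defenders Versus One Attacker

The only computation needed is a comparison of coefficients.

**Lemma 3 (One added square).** For $i=1,2$,
$$Q_{12}=\alpha^2\|A\|^2Q_i+\ell_i^2. \tag{10}$$

*Proof:* Interchanging the defenders does not change $\zeta_1,\dots,\zeta_4$, so take $i=1$. Write $\ell_1=A^{\mathsf T}\bar x-k$ with $k=\alpha^2A^{\mathsf T}\bar y_1+\beta w$. Since $CA=0$, we have $C\bar y_1=CB$. On the right side of (10):

- the coefficient of $x_n^2$ is $\beta\|A\|^2=\zeta_1$;
- the quadratic part in $\bar x$ has matrix $AA^{\mathsf T}-\alpha^2\|A\|^2I=-\zeta_2$;
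- the coefficient of $2\bar x$ is $\alpha^2\|A\|^2\bar y_1-kA=\alpha^2C\bar y_1-\beta wA=-\zeta_3$.

The constant term is
$$k^2-\alpha^2\|A\|^2(\beta\|y_1\|^2+\alpha^2\|\bar y_1\|^2)=\beta^2w^2-\alpha^4\bar y_1^{\mathsf T}C\bar y_1-\alpha^2\beta A^{\mathsf T}(\|y_1\|^2A-2w\bar y_1).$$
This equals $-\zeta_4$, because $\|y_1\|^2A-2w\bar y_1=\|y_2\|^2\bar y_1-\|y_1\|^2\bar y_2$. ∎

**Theorem 1 (Barrier and winning subspaces [7]).** Consider (1) under Assumptions 1–3, and define $Q$ and $p$ as follows.

(a) If $\bar y_1\ne\bar y_2$, let $Q=Q_i$ and $p=c_i$ on $\mathcal A_i$. On $\mathcal A_{12}$, let $Q=Q_{12}$ and
$$\bar p=\frac{C\bar\theta_1+wA}{\|A\|^2},\qquad p_n=0. \tag{11}$$

(b) If $\bar y_1=\bar y_2$, let $Q=Q_i$ and $p=c_i$, where $|y_{i,n}|\le|y_{j,n}|$.

Then
$$\mathcal B=\{x_n>0,\ Q=0\},\quad \mathcal W_D=\{x_n>0,\ Q>0\},\quad \mathcal W_A=\{x_n>0,\ Q<0\},$$
and $p$ is the OTP for $x\in\mathcal B$. In particular, two defenders symmetric about $\mathcal T$ have the same barrier and winning subspaces as either one alone.

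*Proof:* By Lemma 2, it suffices to show that $p$ minimizes $f$ on $\mathcal T$ and that $f(p)$ is a positive multiple of $Q(x)$. By (7), the difference of the two powers is affine:
$$f_i(z)-f_j(z)=\frac{2\alpha^2}{\beta}\big(A_{ij}^{\mathsf T}\bar z+m_{ij}z_n-w_{ij}\big). \tag{12}$$
By (5), its value at $c_i$ has the sign of $\ell_i(x)$.

*One active defender.* Suppose that $f_i(c_i)\ge f_j(c_i)$. This holds in (a) when $x\in\mathcal A_i$. It also holds in (b), where $A=0$ and $\ell_i=\frac\beta2(y_{j,n}^2-y_{i,n}^2)\ge0$. For $z\in\mathcal T$, (9) gives
$$f(z)\ge f_i(z)\ge f_i(c_i)=f(c_i).$$
So $c_i$ is the minimizer, and $\mu=\alpha^2Q_i(x)/\beta^2$.

*Two active defenders.* Suppose that $A\ne0$ and $x\in\mathcal A_{12}$. Then $f_1-f_2$ is nonpositive at $c_1$ and nonnegative at $c_2$, so it vanishes at a point $p$ of the segment $[c_1,c_2]$. By the triangle inequality, each $z\in\mathcal T$ is at least as far as $p$ from one of the endpoints, say $c_i$. By (9),
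$$f(z)\ge f_i(z)\ge f_i(p)=f(p),$$
so $p$ is the minimizer.

The segment is parallel to $(A,0)$ by (3), and $A^{\mathsf T}\bar p=w$ by (12). Hence
$$\bar p=\bar\theta_1-\frac{\ell_1(x)}{\beta\|A\|^2}\,A,$$
which is (11). Finally, (9) and (10) give
$$\mu=f_1(p)=\frac{\ell_1(x)^2}{\beta^2\|A\|^2}+\frac{\alpha^2Q_1(x)}{\beta^2}=\frac{Q_{12}(x)}{\beta^2\|A\|^2}.\qquad\blacksquare$$

**Remark 1.** For $A\ne0$, (10) merges the three cases into one formula:
$$\beta^2\|A\|^2\mu=Q_{12}-\max(\ell_1,0)^2-\max(\ell_2,0)^2.$$
The right side is continuously differentiable in $x$, and its derivative in $x_n$ is $2\zeta_1x_n>0$ on $\Omega_{\rm play}$. Thus $\mathcal B$ is a $C^1$ hypersurface. It is the common boundary in $\Omega_{\rm play}$ of $\mathcal W_D$, which lies above it, and $\mathcal W_A$, which lies below. For $A=0$, the same follows from (4).

The formulas also classify correctly an immediate capture $x=y_i\in\Omega_{\rm play}$, which Assumption 1 excludes. There $f_i(z)=\|z-x\|^2$, so $\mu>0$.

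## V. Optimal Strategies in the DWS

We turn to Problem 2. As in [7], the capture point is the lowest point of $\{f\le0\}$, and its coordinates are expressed through
$$\begin{aligned}
R_1&=AA^{\mathsf T}+m^2I,\qquad R_2=(m\theta_{1,n}-w)A-m^2\bar\theta_1,\\
r_3&=w^2-2\theta_{1,n}wm+m^2(\|\theta_1\|^2-\delta_1^2).
\end{aligned}$$

**Theorem 2 (Optimal strategies [7]).** Let Assumptions 1–3 hold and let $x\in\mathcal W_D$. Label the defenders so that $m\ge0$, and define $p^*$ as follows.

(a) (One effective defender.) If $f_j(\theta_i-\delta_ie_n)<0$ for some $i$, then $p^*=\theta_i-\delta_ie_n$, and only $P_{D_i}$ is called effective.

(b) (Two effective defenders.) Otherwise both are called effective. If $m>0$, then
$$\bar p^*=\sqrt{\frac{R_2^{\mathsf T}R_1^{-1}R_2-r_3}{A^{\mathsf T}R_1^{-1}A}}\;R_1^{-1}A-R_1^{-1}R_2,\qquad p_n^*=\frac{w-A^{\mathsf T}\bar p^*}{m}, \tag{13}$$
where the first term of $\bar p^*$ is read as zero if $A=0$. If $m=0$, then
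$$\bar p^*=\frac{C\bar\theta_1+wA}{\|A\|^2},\qquad p_n^*=\theta_{1,n}-\sqrt{\delta_1^2-\|\bar p^*-\bar\theta_1\|^2}. \tag{14}$$

The constant heading $a^*=\phi(p^*,x)$ and parallel pursuit by the effective defenders form a saddle point with value $p_n^*$. In case (a), $P_{D_j}$ may use any strategy. Along this play, each effective defender has the constant heading $d_i^*=\phi(p^*,y_i)$.

In every saddle point, the attacker's heading is $a^*$ and, in case (a), the heading of $P_{D_i}$ is $d_i^*$, almost everywhere until capture.

*Proof:* *The point.* The set $K=\{f\le0\}$ is compact and convex, and $x$ is an interior point. It misses $\mathcal T$ by Lemma 2, so it lies in $\Omega_{\rm play}$. Its lowest point $q$ is unique, since the midpoint of two distinct points of $K$ is interior. Also $0<q_n<x_n$. We show that $q=p^*$.

In case (a), the lowest point $\theta_i-\delta_ie_n$ of the ball $\{f_i\le0\}$ belongs to $K$, so it is $q$. Conversely, if $f_j(q)<0$, then $q$ is locally, hence globally, lowest in the ball $\{f_i\le0\}$, and case (a) holds. In case (b), therefore, $f_1(q)=f_2(q)=0$. By (12), $q$ is then the unique lowest point of
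$$S=\{z: f_1(z)=0,\ A^{\mathsf T}\bar z+mz_n=w\}\subset K.$$

If $m=0$, then $A\neq0$. The height on $S$ is least on the lower half of the sphere, when $\bar z$ is the point of $\{A^{\mathsf T}\bar z=w\}$ nearest to $\bar\theta_1$. This is (14).

If $m>0$, then $R_1$ is positive definite. Substituting $z_n=(w-A^{\mathsf T}\bar z)/m$ into $m^2f_1(z)=0$ gives $\bar z^{\mathsf T}R_1\bar z+2R_2^{\mathsf T}\bar z+r_3=0$, that is,
$$v^{\mathsf T}R_1v=R_2^{\mathsf T}R_1^{-1}R_2-r_3,\qquad v=\bar z+R_1^{-1}R_2.$$
Minimizing $z_n$ means maximizing $A^{\mathsf T}v$. For $A\ne0$, the Cauchy–Schwarz inequality for the inner product defined by $R_1$ makes $v$ a nonnegative multiple of $R_1^{-1}A$, which gives (13). For $A=0$, the vectors $v$ and $-v$ give points of equal height, so uniqueness forces $v=0$.

*The saddle point.* With heading $a^*$, the attacker descends and is not captured before $p^*$, by Lemma 1(a). Hence $J(\gamma,a^*)\le p_n^*$ for every $\gamma$.

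By Lemma 1(b), the effective defenders end the game and confine $P_A$ to the intersection of their balls, whose lowest point is $p^*$. Hence their strategy secures $J\ge p_n^*$ against every $a$. This proves (2).

Let $\tau=\|p^*-x\|/\alpha$. For an effective defender, $f_i(p^*)=0$, so $\|p^*-y_i\|=\tau$ and
$$d_i^*=\frac{p^*-x}{\tau}+\frac{x-y_i}{\tau}=\alpha a^*+\frac{\|x-y_i\|}{\tau}\,\sigma.$$
Thus $d_i^*$ is the response (8) to $a^*$.

*Uniqueness.* Let $(\gamma,a)$ be any saddle point, and let $\pi$ denote parallel pursuit by both defenders. Then
$$p_n^*\le J(\pi,a)\le J(\gamma,a)\le J(\gamma,a^*)\le p_n^*.$$
So the play $(\pi,a)$ ends at $p^*$, where some $f_i$ vanishes. By Lemma 1(b), $a=a^*$ almost everywhere on $[0,\tau]$. The play $(\gamma,a)$ then also ends by capture at $p^*$ at time $\tau$. In case (a), $\|p^*-y_j\|>\tau=\|p^*-y_i\|$, so only $P_{D_i}$ can make this capture, and only by running straight. ∎

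**Remark 2.** The headings $d_i^*$ describe the equilibrium play. If the attacker deviates, the defenders respond by (8), as the information structure permits. The subcase $A=0$ of (13), where the quotient is $0/0$, is treated in [7] as a limit of case (a).

## VI. Three-Dimensional Illustrative Example

Take the data of [7]: $\alpha=\frac12$, $y_1=(-\frac32,0,-1)$ and $y_2=(\frac32,0,\frac32)$. From (4) and (5),
$$\begin{aligned}
Q_1&=3x_3^2-x_1^2-x_2^2-3x_1-3, & \ell_1&=-3\big(x_1+\tfrac7{32}\big),\\
Q_2&=3x_3^2-x_1^2-x_2^2+3x_1-\tfrac{63}{16}, & \ell_2&=3\big(x_1-\tfrac{17}{32}\big).
\end{aligned}$$
The barrier is $Q_1=0$ for $x_1<-\frac7{32}$ and $Q_2=0$ for $x_1>\frac{17}{32}$. In between, (10) gives $\frac94Q_1+\ell_1^2=0$, that is,
$$x_3^2=-x_1^2+\tfrac13x_2^2+\tfrac5{12}x_1+\tfrac{719}{768}.$$
These are the three surfaces reported in [7].

## VII. Conclusion

For two equally fast defenders guarding a half-space against a slower attacker, with point capture and access to the attacker's current input, the barrier theorem of [7] follows from two elementary facts. Identity (6) and the triangle inequality reduce the game to the sign of $\mu$. The minimum defining $\mu$ is attained on the segment $[c_1,c_2]$, either at an endpoint or where the two powers agree. These three possibilities are the three pieces of the barrier.

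## References

[1] R. Isaacs, *Differential Games*. New York: Wiley, 1965.

[2] I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, "A time-dependent Hamilton–Jacobi formulation of reachable sets for continuous dynamic games," *IEEE Trans. Autom. Control*, vol. 50, no. 7, pp. 947–957, 2005.

[3] R. Yan, Z. Shi, and Y. Zhong, "Reach-avoid games with two defenders and one attacker: An analytical approach," *IEEE Trans. Cybern.*, vol. 49, no. 3, 2019.

[4] E. Garcia, D. W. Casbeer, and M. Pachter, "The barrier surface in the cooperative football differential game," arXiv:2006.03682, 2020.

[5] Y. Lee and E. Bakolas, "Guarding a target set from a single attacker in the Euclidean space," arXiv:2109.07075, 2021.

[6] R. Yan, X. Duan, Z. Shi, Y. Zhong, and F. Bullo, "Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games," *Automatica*, vol. 140, 2022.

[7] R. Yan, Z. Shi, and Y. Zhong, "Guarding a subspace in high-dimensional space with two defenders and one attacker," arXiv:1904.01113, 2019.

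[8] L. A. Petrosjan, *Differential Games of Pursuit*. World Scientific, 1993.

[9] A. A. Azamov and B. T. Samatov, "The Π-strategy: Analogies and applications," *Contributions to Game Theory and Management*, vol. 4, pp. 33–46, 2011.

[10] M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, "One Apollonius circle is enough for many pursuit-evasion games," arXiv:2111.09205, 2021.

[11] S. Ivanov and E. Koshkin, "Discrete-time optimal pursuit in reach-avoid games," arXiv:2612.07371, 2026.

[12] T. Zhao and Z. Ji, "Helly numbers of reach-avoid games," arXiv:2612.25999, 2026.
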